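\documentclass[a4paper,runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Speed Limits \& Static Power in\\Profit-Oriented Deadline Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We consider online deadline scheduling on a processor with maximum speed $T$, power function $P(s)=s^{\alpha}+\beta$ with $\alpha\geq2$, and a sleep state.
The cost of a schedule is its energy plus the value of the jobs it fails to finish.
Known competitive ratios grow like $\Gamma^{\alpha-1}$, where the \emph{penalty ratio} $\Gamma$ compares the jobs' profitable speeds with $T$.
The known lower bound, $\Omega(\Gamma^{\alpha-2+1/\alpha})$, applies only to processors without static power ($\beta=0$).
We ask whether static power changes the cost of a speed limit.

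For a fixed processor and growing $\Gamma$, we show that it changes the order of growth for randomized schedulers (against an oblivious adversary), but not for deterministic ones.
The optimal deterministic ratio is $\Theta(\Gamma^{\alpha-1})$ on every processor, which closes the gap above.
If $\beta=0$ and $\alpha>2$, the optimal randomized ratio is $\Theta(\Gamma^{\alpha-1})$ as well.
For every $\beta>0$ it is $\Theta(\Gamma^{\alpha-1}/\log\Gamma)$.
In the remaining case, $\beta=0$ and $\alpha=2$, it lies between $\Omega(\Gamma/\sqrt{\log\Gamma})$ and $O(\Gamma)$.
Our main tool is a robust form of earliest deadline first for a machine of fixed speed.
If all but a given $\eta$-fraction of the work can be finished offline, it loses an expected $O(1/\log(1/\eta))$-fraction, and this order is optimal.
\end{abstract}

\section{Introduction}
A processor can save energy by running slowly, by sleeping, or by declining jobs that are not worth their energy.
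Cord-Landwehr, Kling, and Mallmann-Trenn~\cite{CKM} brought these three options into one model.
Jobs with deadlines and values arrive online, and the scheduler pays for the energy it uses and the value it loses.
If the speed is unlimited, it can make up for any delay by spending more energy.
Under a speed limit, a small delay may cost it a very valuable job.
The competitive ratio then depends on how valuable jobs can be, as measured by the penalty ratio $\Gamma$.

The lower bound that~\cite{CKM} offers for this dependence is inherited from Chan, Lam, and Li~\cite{CLL} by setting the static power $\beta$ and the wake-up cost to zero.
However, a processor with $\beta=0$ has no reason to sleep.
On the processors for which the model was designed, every unit of work has a positive minimum price, and full speed exceeds this price by only a constant factor.
This removes one of the scheduler's main difficulties, namely the choice of a speed.
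Does static power therefore make a speed limit easier to live with?

\subsubsection{History \& Related Work.}
Deadline scheduling with speed scaling goes back to Yao, Demers, and Shenker~\cite{YDS}.
Irani, Shukla, and Gupta~\cite{ISG} added a sleep state, and Han et al.~\cite{HLLTW} treated it together with a maximum speed, measuring energy and throughput separately.
Job values were weighed against energy by Pruhs and Stein~\cite{PS} and by Chan, Lam, and Li~\cite{CLL}.
With neither a speed limit nor a sleep state, energy plus lost value admits an $\alpha^{\alpha}$-competitive algorithm~\cite{KP,Thang}.
With a speed limit and $\beta=0$, the bounds of~\cite{CLL} are $\Omega(\Gamma^{\alpha-2+1/\alpha})$ and $O(\Gamma^{\alpha-1})$.
The algorithm of~\cite{CKM} attains $O(\Gamma^{\alpha-1})$ on every fixed processor with $\beta>0$.
We know of no later improvement of these three bounds.

On a machine of fixed speed, earliest deadline first (EDF) finishes every feasible instance~\cite{Dertouzos}.
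Under overload it still minimizes the unprocessed work (see~\cite{KLRS}), but this says little when a partly processed job is worthless.
For maximizing the work of finished jobs, the best deterministic guarantee is $1/4$~\cite{Baruah,KS}, and Baruah et al.~\cite{Baruah} also studied how it depends on the loading factor.
A constant-factor guarantee on the finished work allows a constant fraction of all work to be lost, which is too much for our purposes.

\subsubsection{Our Contribution.}
Table~\ref{tab:results} lists our results.
An algorithm is \emph{committed} if it accepts or rejects each job on arrival and finishes all accepted jobs, as the algorithms of~\cite{CLL,CKM} do.

\begin{table}
\centering
\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{lccc}
\hline
 & deterministic & randomized, committed & randomized\\
\hline
$\beta>0$ & $\Theta(\Gamma^{\alpha-1})$ & $\Theta(\Gamma^{\alpha-1})$ & $\Theta(\Gamma^{\alpha-1}/\log\Gamma)$\\
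$\beta=0$, $\alpha>2$ & $\Theta(\Gamma^{\alpha-1})$ & $\Theta(\Gamma^{\alpha-1})$ & $\Theta(\Gamma^{\alpha-1})$\\
$\beta=0$, $\alpha=2$ & $\Theta(\Gamma)$ & $\Theta(\Gamma)$ & $\Omega(\Gamma/\sqrt{\log\Gamma})$, $O(\Gamma)$\\
\hline
\end{tabular}
\medskip
\caption{Optimal competitive ratios as $\Gamma\to\infty$, for any wake-up cost. The hidden constants depend on $\alpha$, $\beta$, and $T$. Only the last entry is not tight.}\label{tab:results}
\end{table}

The first column closes the gap left in~\cite{CLL}.
For $\beta>0$ it also shows that no deterministic algorithm improves by more than a constant factor on never waking up.
The last column answers our question: for every $\alpha\geq2$, static power strictly lowers the order of the randomized ratio.
To benefit, a scheduler needs both randomness and the freedom to abandon jobs.

The main step is a variant of EDF that tolerates slight infeasibility (Theorem~\ref{thm:edf}).
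It sacrifices a little work in order to stop a delay from spreading from small jobs to much larger ones.
Several ingredients are familiar.
Chains of overlapping jobs of growing size occur in the lower bounds of~\cite{Baruah,Woeginger}, and geometric thresholds with a random offset are a standard online technique (see, e.g.,~\cite{KRT}).
We also use the busy-interval argument for EDF and a timeout in the manner of~\cite{ISG}.

\section{Model \& Preliminaries}
We use the speed-bounded model of~\cite{CKM}.
An awake processor runs at a speed $s\in[0,T]$ and draws power $P(s)=s^{\alpha}+\beta$, where $\alpha\geq2$ and $\beta\geq0$.
Sleeping is free, every wake-up costs $\gamma\geq0$, and the processor starts asleep.
An instance is a finite sequence of jobs.
Job $j$ is revealed at time $r_j$ and has a deadline $d_j>r_j$, work $w_j>0$, and a value $v_j\geq0$.
Its \emph{window} is $I_j:=[r_j,d_j)$ and its \emph{value density} is $v_j/w_j$.
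Jobs may be preempted and resumed.
A job that does not receive $w_j$ work within its window is \emph{lost}.
The cost of a schedule is its energy, including wake-ups, plus the value of the lost jobs.
The penalty ratio is $\Gamma:=\max_j(v_j/w_j)^{1/(\alpha-1)}/T$.

We write $\OPT$ for the optimal cost and $w(X)$ for the total work of a job set $X$.
An algorithm is $c$-competitive on a class of instances if its expected cost is at most $c\cdot\OPT$ on each of them.
Instances are fixed before any random choice is made.
Jobs with equal release times arrive one after another, before processing continues.

\subsubsection{Units \& Basic Estimates.}
From now on we divide speeds and work by $T$, and energies (including $\gamma$) and values by $P(T)$.
The power function becomes $p(s):=P(Ts)/P(T)$ on $[0,1]$, so a unit of work at full speed takes one unit of time and one unit of energy.
In these units, the maximum value density and the minimum price of a unit of work are
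\begin{equation}\label{eq:K}
K:=\frac{T^{\alpha}}{T^{\alpha}+\beta}\,\Gamma^{\alpha-1}
\qquad\text{and}\qquad
\kappa:=\inf_{0<s\leq1}\frac{p(s)}{s}.
\end{equation}
Note that $p(0)\leq\kappa\leq1$.
In particular, $\kappa>0$ if $\beta>0$.

\begin{fact}\label{fact:basic}
Let $\beta>0$ and $D\geq1$.
\begin{enumerate}[(a)]
\item The jobs of value density at most $D$ have total value at most $D\cdot\OPT/\kappa$.
\item The jobs of value density at least $1$ have total work at most $\OPT/\kappa$.
\end{enumerate}
\end{fact}
Both parts follow from $\OPT\geq\sum_j\min(v_j,\kappa w_j)$.

\begin{proposition}\label{prop:det}
On every fixed processor, some deterministic committed algorithm is $O(K)$-competitive for $K\geq1$.
\end{proposition}
\begin{proof}
For $\beta>0$, rejecting everything is $K/\kappa$-competitive by Fact~\ref{fact:basic}(a).
For $\beta=\gamma=0$, Chan, Lam, and Li~\cite{CLL} give a deterministic committed algorithm with ratio $O(\Gamma^{\alpha-1})$ for fixed $\alpha$ and $\Gamma\geq1$.
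For $\beta=0<\gamma$, reject jobs until an arrival brings the total released value to at least $\gamma$.
Then wake up for good and run their algorithm from this job on.
If this never happens, the schedule is optimal.
Otherwise $\OPT\geq\gamma$, and the initial rejections and the wake-up cost at most $2\gamma$.
\qed
\end{proof}

\section{Lower Bounds from Chains of Jobs}\label{sec:lower}
In our instances, finishing one tiny job leaves the scheduler slightly behind.
Each job passes this delay on to a larger one.
The instance stays feasible until the very last arrival, so every earlier attempt to catch up may turn out to be a needless loss.

\begin{theorem}\label{thm:lower}
Let $K\geq2$, and let a possibly randomized algorithm be $c$-competitive on the instances in which all jobs have value density $K$.
\begin{enumerate}[(a)]
\item In all cases, $c\geq K/(5\log_2K+15)$.
\item If the algorithm is deterministic, then $c\geq K/4$.
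\item If $\beta=0$, then $c\geq K/\bigl(10+\frac{4}{2^{\alpha-2}-1}\bigr)$ for $\alpha>2$, and $c\geq K/\bigl(14+4\sqrt{2\log_2K}\bigr)$ for $\alpha=2$.
\item If the algorithm is committed, then $c\geq K/3$.
\end{enumerate}
\end{theorem}
\begin{proof}
Each part uses finitely many instances and offline schedules at a time.
Multiplying all times, work, and values by $\lambda$ multiplies the cost of these schedules by $\lambda$, except for their finitely many wake-ups.
By letting $\lambda\to\infty$, we may therefore neglect the offline wake-up costs.

Take sizes $1=w_0\leq w_1\leq\dots\leq w_{n+1}$.
Starting at time zero, lay out consecutive \emph{slots} $1,\dots,n+1$, where slot $k$ has length $w_k$.
The \emph{chain} consists of jobs $0,\dots,n+1$, where job $k$ has work $w_k$ and value $Kw_k$.
For $1\leq k\leq n$, the window of job $k$ consists of slots $k$ and $k+1$.
The window of job $0$ is slot $1$, and that of job $n+1$ is slot $n+1$.
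The total work exceeds the available time, so every schedule loses a job.
If $q_i$ is the probability that the algorithm loses job $i$, then $\sum_iq_i\geq1$.

Let $J_i$ consist of the jobs with index at most $i+1$.
No other job is released before $d_i$, so the algorithm also loses job $i$ with probability $q_i$ on the instance $J_i$.
If $J_i$ has a schedule of cost at most $a_iw_i$, we obtain $q_iK\leq ca_i$.
A deterministic algorithm has $q_i=1$ for some $i$.
Hence
\begin{equation}\label{eq:chain}
c\geq\frac{K}{\sum_ia_i},\qquad\text{and}\qquad c\geq\frac{K}{\max_ia_i}\quad\text{in the deterministic case.}
\end{equation}
For $i<n$ we schedule $J_i$ by running each job $k$ in slot $k+1$.
For $i\in\{n,n+1\}$, the instance $J_i$ is the whole chain, and we drop job $0$ and run each other job $k$ in slot $k$.
Below, the sizes at least double at each step and $w_{n+1}=2w_n$, so this last schedule costs at most $K+4w_n$.

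\smallskip\noindent\emph{Parts (a) and (b).}
Let $w_k=2^k$.
For $i<n$, run the jobs of $J_i$ at full speed and sleep in between.
This costs $w(J_i)\leq4w_i$.
Thus we may take $a_i=4+K/2^n$ for all $i$.
In~\eqref{eq:chain}, the choice $n=\lceil\log_2K\rceil$ gives (a), and $n\to\infty$ gives (b).

\smallskip\noindent\emph{Part (c).}
Let $n=\lceil\sqrt{2\log_2K}\rceil$ and $w_{k+1}=2^{n+1-k}w_k$.
Then $w_n=2^{n(n+3)/2}\geq K$, so we may take $a_n=a_{n+1}=5$.
For $i<n$, stretch each job $k$ of $J_i$ over all of slot $k+1$.
Its speed is $w_k/w_{k+1}\leq2^{-(n-i)}$.
As $\beta=0$, a unit of work costs at most $2^{-(\alpha-1)(n-i)}$.
Moreover, $w(J_i)\leq2w_{i+1}=4\cdot2^{n-i}w_i$.
So we may take $a_i=4\cdot2^{-(\alpha-2)(n-i)}$, and (c) follows from
\begin{equation*}
\sum_{i=0}^{n+1}a_i=10+4\sum_{m=1}^{n}2^{-(\alpha-2)m}.
\end{equation*}

\noindent\emph{Part (d).}
Release a job with work $1$ and window $[0,1)$, and let $q$ be the probability that it is accepted.
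If nothing else arrives, we get $c\geq(1-q)K$.
Now add a job with work $K$ and window $[\frac12,K+\frac12)$.
The two jobs cannot both be finished, so the algorithm's expected cost is at least $qK^2$.
Finishing only the second job costs $2K$.
Hence $c\geq\max\bigl((1-q)K,qK/2\bigr)\geq K/3$.
\qed
\end{proof}

\section{Algorithm \& Analysis}
We now match Theorem~\ref{thm:lower}(a) for $\beta>0$.
The algorithm $A_R$ has a parameter $R\geq2$ and two layers.
The scheduling policy $B_R$ works at full speed and knows nothing about values or energy.
The rejection and sleep policy decides which jobs $B_R$ sees and when it runs.

\paragraph{Scheduling Policy.}
Write $x\prec y$ if $d_x<d_y$, or if $d_x=d_y$ and $x$ arrives first.
A job is \emph{pending} from its release until it is finished, is discarded, or reaches its deadline.
Policy $B_R$ always runs the $\prec$-first pending job at speed $1$.
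At the start, it draws $U$ uniformly from $[0,1)$.
The numbers $R^{k+U}$ with $k\in\mathbb{Z}$ are called \emph{barriers}.
Jobs are discarded by two rules.
\begin{description}
\item[Sampling.]
Let $\theta_j$ be the smallest barrier greater than $w_j$.
On arrival, job $j$ is \emph{sampled} with probability $\pi_j:=w_j/\theta_j\in[1/R,1)$, using a fresh coin.
Sampled jobs are discarded at once.
\item[Eviction.]
For a job $b$ and a barrier $\theta\leq w_b$, let $N(b,\theta):=\{x\mid x\prec b,\ w_x<\theta\}$.
The pair $(b,\theta)$ \emph{evicts} $x\in N(b,\theta)$ if the sampled jobs of $N(b,\theta)$ that lie strictly between $x$ and $b$ in the arrival order have total work less than $\theta/R$.
This is checked when the later of $x$ and $b$ arrives, whether or not $b$ is pending.
An evicted job is then discarded if it is still pending.
\end{description}
Thus a job above a barrier removes the jobs below it that could delay it.
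It does so in both directions of the arrival order, until sampling has freed $\theta/R$ units of time.
A job is \emph{sacrificed} if it is sampled or evicted.
It \emph{expires} if it is pending throughout its window and remains unfinished.
Every job lost by $B_R$ is sacrificed or expires.

\paragraph{Rejection \& Sleep Policy.}
Algorithm $A_R$ rejects all \emph{cheap} jobs, those of value density less than $R^4$, and otherwise ignores them.
It divides time into \emph{phases}, each of which begins with the processor asleep.
\begin{enumerate}
\item Sleep until an arrival brings the work released in this phase to at least $\gamma/R^4$.
Let $t$ be the time of this arrival.
The jobs of the phase that arrived before this one are \emph{early}.
\item Wake up and start a fresh copy of $B_R$.
Hand it the early jobs whose deadlines exceed $t$, with release time $t$.
Hand it all other jobs of the phase as they arrive.
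\item Keep a counter that grows by $w_j$ whenever a job $j$ is handed over and drains at rate $1$ while positive.
At the first time from $t+\gamma/p(0)$ on at which the counter is zero, go to sleep and begin a new phase.
\end{enumerate}
The last phase stays in Step~1 forever, and all its jobs count as early.
The counter is always at least the remaining work of the pending jobs, so no job is pending when a phase ends.
Moreover, the counter ignores all random choices.
Hence the phases, and the input of each copy of $B_R$, are determined by the instance alone.

\subsection{Bounding the Work Lost by the Scheduling Policy}
In this subsection, $J$ is a fixed input for $B_R$, and $F\subseteq J$ is any set of jobs that can all be finished at speed at most $1$.

\begin{theorem}\label{thm:edf}
For $R\geq2$, the expected total work of the jobs lost by $B_R$ is at most
\begin{equation*}
\frac{5}{\ln R}\,w(J)+3R^3\,w(J\setminus F).
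\end{equation*}
\end{theorem}
The two terms come from Lemmas~\ref{lem:sacrifice} and~\ref{lem:expire}.
Let $S$ be the set of sampled jobs.
For a half-open interval $I$, let $J(I):=\{j\in J\mid I_j\subseteq I\}$ and $L(I):=w(J(I)\setminus F)$.
Since $F$ is feasible,
\begin{equation}\label{eq:feasible}
w(J(I)\cap F)\leq|I|,\qquad\text{and so}\qquad w(J(I))\leq|I|+L(I).
\end{equation}

\begin{lemma}[Sacrificed Work]\label{lem:sacrifice}
The sacrificed jobs have expected total work at most $5w(J)/\ln R$.
\end{lemma}
\begin{proof}
As $\log_R(\theta_j/w_j)$ is uniform on $(0,1]$, job $j$ is sampled with probability $\int_0^1R^{-u}\,du\leq1/\ln R$.

For the evictions, condition on $U$, fix a job $b$ and a barrier $\theta\leq w_b$, and put $\ell:=\theta/R$.
List the jobs of $N(b,\theta)$ that arrive after $b$ in arrival order.
For a job $x$ in this list, let $Y_x$ indicate that $(b,\theta)$ evicts $x$.
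Let $Z_x$ equal $\min(w_x,\ell)$ if $x\in S$, and zero otherwise.
We claim that $\E[Z_x]\geq w_x/R$.
Indeed, if $w_x\geq\ell$, then $\theta_x=\theta$ and $\E[Z_x]=\ell w_x/\theta=w_x/R$.
If $w_x<\ell$, then $\E[Z_x]=\pi_xw_x\geq w_x/R$.

The evicted jobs form a prefix of the list, and the sampled work before the last of them is less than $\ell$.
Thus $\sum_xY_xZ_x\leq2\ell$.
Also, $Y_x$ depends only on the coins of jobs earlier in the list, so it is independent of $Z_x$.
As in Wald's identity,
\begin{equation*}
\E\Bigl[\sum_xY_xw_x\Bigr]\leq R\sum_x\E[Y_x]\,\E[Z_x]=R\,\E\Bigl[\sum_xY_xZ_x\Bigr]\leq2\theta.
\end{equation*}
The same argument applies to the jobs that arrive before $b$, listed in reverse order.
Hence $(b,\theta)$ evicts expected work at most $4\theta$.
Averaged over $U$, the sum of all barriers $\theta\leq w_b$ is $\int_{-\infty}^{\log_Rw_b}R^u\,du=w_b/\ln R$.
Summing over $b$ bounds the expected evicted work by $4w(J)/\ln R$.
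\qed
\end{proof}

The next lemma says that a job expires only if $F$ omits a comparable amount of work nearby.
It holds for every outcome of the random choices.

\begin{lemma}[Cause of an Expiry]\label{lem:witness}
If $j$ expires, there is an interval $I\supseteq I_j$ with $w(J(I)\setminus S)>|I|$ and $w_j\leq R^2L(I)$.
\end{lemma}
\begin{proof}
Let $I=[a,d_j)$ be the longest interval ending at $d_j$ at each point of which some job $x\preceq j$ is pending.
Then $I\supseteq I_j$.
A job $x\preceq j$ that is pending at some time in $I$ has been pending since its release, so $r_x\geq a$ and $x\in J(I)\setminus S$.
The machine works on such jobs throughout $I$ and leaves $j$ unfinished.
This proves $w(J(I)\setminus S)>|I|$.
By~\eqref{eq:feasible}, it follows that
\begin{equation}\label{eq:fewsamples}
w(J(I)\cap S)<L(I).
\end{equation}

Let $\theta$ be the largest barrier that is at most $w_j$.
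Since $w_j<R\theta$, it suffices to show $L(I)\geq\theta/R$.
Assume the contrary.
Call a job \emph{big} if its work is at least $\theta$, and \emph{small} otherwise.
Then $j$ is big, and every big job of $J(I)$ belongs to $F$.

Suppose that at some time in $I$ a small job $x$ runs while a big job $b\preceq j$ is pending.
Then $x\in N(b,\theta)$, and both jobs are released at or after $a$.
Every job of $N(b,\theta)$ that arrives between them therefore lies in $J(I)$.
By~\eqref{eq:fewsamples}, the sampled ones have total work less than $\theta/R$.
So $x$ has already been evicted, which is impossible.

Now let $I'\subseteq I$ be the longest interval ending at $d_j$ at each point of which some big job $b\preceq j$ is pending.
By the previous paragraph, the machine runs only big jobs $b\preceq j$ during $I'$.
As before, their windows lie in $I'$, and $j$ is left unfinished.
Hence the big jobs of $J(I')$ have total work greater than $|I'|$.
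They all belong to $F$, which contradicts~\eqref{eq:feasible}.
\qed
\end{proof}

Many expiries could still have the same cause.
To control this, we count the \emph{sampled} jobs that meet the condition of Lemma~\ref{lem:witness}.
Their work is easier to bound, because a schedule for $F$ has little room for them.

\begin{lemma}[Expired Work]\label{lem:expire}
The expired jobs have expected total work at most $3R^3w(J\setminus F)$.
\end{lemma}
\begin{proof}
Condition on $U$.
Call $j$ \emph{critical} if there is an interval $H_j\supseteq I_j$ with
\begin{equation}\label{eq:critical}
w\bigl((J(H_j)\setminus S)\cup\{j\}\bigr)>|H_j|
\qquad\text{and}\qquad
w_j\leq R^2L(H_j).
\end{equation}
Every expired job is critical by Lemma~\ref{lem:witness}.
Whether $j$ is critical does not depend on its own coin, and $\pi_j\geq1/R$.
So the expected expired work is at most $R\cdot\E[w(C)]$, where $C$ is the set of critical sampled jobs.

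We bound $w(C)$ for every outcome of the coins.
Fix a schedule that finishes $F$ at speed at most $1$ and runs jobs only within their windows.
Let $j\in C$.
By~\eqref{eq:critical}, the unsampled jobs of $J(H_j)\cap F$ have total work greater than $|H_j|-w_j-L(H_j)$, and the fixed schedule does all of this work during $H_j$.
Hence the work it does on sampled jobs during $H_j$ is at most
\begin{equation*}
w_j+L(H_j)\leq(R^2+1)L(H_j).
\end{equation*}
Choose a minimal subfamily $\mathcal{H}$ of $\{H_j\mid j\in C\}$ with the same union.
No point lies in more than two of its intervals, so $\sum_{H\in\mathcal{H}}L(H)\leq2w(J\setminus F)$.
The jobs of $C\cap F$ are sampled and are processed entirely within this union.
Therefore $w(C\cap F)\leq2(R^2+1)w(J\setminus F)$.
Adding the jobs of $C\setminus F$ gives
\begin{equation*}
w(C)\leq(2R^2+3)\,w(J\setminus F)\leq3R^2\,w(J\setminus F),
\end{equation*}
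where the last step uses $R\geq2$.
\qed
\end{proof}

\subsection{Bounding Energy \& Lost Value}
We return to the full model with $\beta>0$.
Let $W$ be the total work of the jobs that are not cheap.
Fact~\ref{fact:basic}(b) gives $W\leq\OPT/\kappa$.

\begin{lemma}[Energy]\label{lem:energy}
Algorithm $A_R$ uses energy at most $(2R^4+1)W$.
\end{lemma}
\begin{proof}
The last phase uses no energy.
Consider any other phase, and let $W'\geq\gamma/R^4$ be the work of its jobs.
The wake-up costs $\gamma$.
The counter is positive for at most $W'$ time units, during which the power is at most $1$.
At all other awake times the processor is idle, and these times lie in $[t,t+\gamma/p(0))$.
The phase thus costs at most $2\gamma+W'\leq(2R^4+1)W'$.
\qed
\end{proof}

\begin{lemma}[Lost Value]\label{lem:value}
The expected value lost by $A_R$ is at most
\begin{equation*}
\Bigl(\frac{R^4}{\kappa}+\frac{5K}{\kappa\ln R}+1+\frac{6K}{R}\Bigr)\OPT.
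\end{equation*}
\end{lemma}
\begin{proof}
The first term covers the cheap jobs, by Fact~\ref{fact:basic}(a).
The second covers the sacrificed jobs, whose expected work is at most $5W/\ln R$ by Lemma~\ref{lem:sacrifice}.
Call the other lost jobs \emph{late}.
A late job either expires in a copy of $B_R$ or is an early job that is never handed over.
In both cases its window lies within its phase.

Fix an optimal schedule $O$, and let $V_i$ be the value that $O$ loses among the jobs of phase $i$.
We distinguish two cases.
\begin{description}
\item[Case 1:] $O$ sleeps throughout phase $i$.\\
Then $O$ also loses all late jobs of the phase, so their value is at most $V_i$.
These phases contribute at most $\OPT$ in total.
\item[Case 2:] $O$ is awake at some time in phase $i$.\\
Let $F$ consist of the jobs of the phase that are not early and are finished by $O$.
Their windows are unchanged, so $F$ is a feasible subset of the input of $B_R$.
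The early jobs have total work at most $\gamma/R^4$.
The jobs lost by $O$ have total work at most $V_i/R^4$, as they are not cheap.
Apply Lemma~\ref{lem:expire} to the jobs handed over, and count the other jobs of the phase in full.
This bounds the expected work of the late jobs by $3R^3(\gamma+V_i)/R^4$, and their expected value by $3K(\gamma+V_i)/R$.
\end{description}
It remains to show that $\sum_i(\gamma+V_i)\leq2\,\OPT$, where the sum ranges over the phases of Case~2.
This is clear if $\gamma=0$.
Otherwise every phase has length at least $\gamma/p(0)$.
An awake interval of $O$ of length $x$ then meets at most $2+xp(0)/\gamma$ phases, and it costs at least $\gamma+xp(0)$.
So the terms $\gamma$ sum to at most twice the energy of $O$, while the terms $V_i$ sum to at most its lost value.
\qed
\end{proof}

\subsection{Combining the Bounds}
Add Lemmas~\ref{lem:energy} and~\ref{lem:value}, and use $\kappa\leq1$, $R^4\geq2$, and $R\geq2\ln R$.
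This gives
\begin{equation}\label{eq:AR}
\E[\operatorname{cost}(A_R)]\leq\Bigl(4R^4+\frac{8K}{\ln R}\Bigr)\frac{\OPT}{\kappa}.
\end{equation}
If $K\geq32$ is known, we can take $R=K^{1/5}$.
A second random offset removes the need to know it.

\begin{theorem}\label{thm:upper}
Let $\beta>0$.
There is a randomized online algorithm that needs no knowledge of $K$ and has expected cost $O\bigl(\frac{K}{\kappa\log K}\bigr)\cdot\OPT$ on every instance with $K\geq2$.
The hidden constant is absolute.
\end{theorem}
\begin{proof}
Draw $U'$ uniformly from $[0,1)$.
For integers $i\geq3$, let $\tau_i:=\exp(2^{i+U'})$ and $R_i:=\tau_i^{1/10}>2$.
The current \emph{level} is the least $i\geq3$ such that no value density seen so far exceeds $\tau_i$.
At level $i$ we run $A_{R_i}$.
When an arrival raises the level, we abandon all older jobs, go to sleep, and give the new job to a fresh copy for the new level.

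Condition on $U'$ and let $m$ be the final level.
Since $\tau_{i+1}=\tau_i^2$, we have $K\leq\tau_m\leq\max(e^{16},K^2)$.
Hence $R_m^4=O(K^{4/5})$ and $\ln R_m\geq\frac{1}{10}\ln K$.
Removing jobs does not increase the optimal cost, so by~\eqref{eq:AR} the final copy has expected cost $O(K/\log K)\cdot\OPT/\kappa$.

Stopping a copy early only reduces its energy, and different copies receive disjoint sets of jobs.
By Lemma~\ref{lem:energy} and Fact~\ref{fact:basic}(b), the earlier copies together use energy at most $(2R_m^4+1)\OPT/\kappa=O(K^{4/5})\cdot\OPT/\kappa$.
If there are earlier copies, their jobs have value density at most $\tau_{m-1}<K$.
By Fact~\ref{fact:basic}(a), even losing all of these jobs costs at most $\tau_{m-1}\OPT/\kappa$.
Finally, averaging over $U'$ and substituting $x=\exp(2^u)$ yields
\begin{equation*}
\E\Bigl[\sum_{i\,:\,\tau_i<K}\tau_i\Bigr]
=\int_{\{u\geq3\,:\,\exp(2^u)<K\}}\exp(2^u)\,du
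\leq\int_2^K\frac{dx}{\ln2\cdot\ln x}
=O\Bigl(\frac{K}{\log K}\Bigr).
\end{equation*}
Adding the three contributions proves the claim.
\qed
\end{proof}

By~\eqref{eq:K}, $K=\Theta(\Gamma^{\alpha-1})$ on a fixed processor.
Proposition~\ref{prop:det} and Theorems~\ref{thm:lower} and~\ref{thm:upper} thus give all entries of Table~\ref{tab:results}.
In particular:

\begin{corollary}
Fix a processor and let $\Gamma\to\infty$.
The optimal deterministic competitive ratio is $\Theta(\Gamma^{\alpha-1})$.
The optimal randomized ratio is $\Theta(\Gamma^{\alpha-1}/\log\Gamma)$ if $\beta>0$, and $\Theta(\Gamma^{\alpha-1})$ if $\beta=0$ and $\alpha>2$.
\end{corollary}

\section{The Nearly Feasible Case}
Theorem~\ref{thm:edf} also answers a question that involves no energy at all.
On a machine of speed $1$, EDF loses nothing if the instance is feasible.
How much must an online algorithm lose if the instance is almost feasible?
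Call $J$ \emph{$\eta$-feasible} if some schedule loses jobs of total work at most $\eta\,w(J)$.

\begin{theorem}
Let $0<\eta\leq1/16$ be given.
On $\eta$-feasible instances, the smallest expected fraction of lost work that a randomized online algorithm can guarantee is $\Theta(1/\log(1/\eta))$.
Every deterministic online algorithm loses at least a quarter of the work of some $\eta$-feasible instance.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:edf} with $R=\eta^{-1/4}$ bounds the expected fraction by $20/\ln(1/\eta)+3\eta^{1/4}$.
For the lower bounds, take the chain of Section~\ref{sec:lower} with $w_k=2^k$ and $n=\lceil\log_2(1/\eta)\rceil$.
Every $J_i$ is $\eta$-feasible and satisfies $w(J_i)\leq4w_i$.
On $J_i$, the algorithm therefore loses an expected fraction of at least $q_i/4$.
Some $q_i$ is at least $1/(n+2)$, and for a deterministic algorithm some $q_i$ equals $1$.
\qed
\end{proof}

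\section{Conclusion \& Outlook}
Static power lowers the order of the competitive ratio under a speed limit.
The gain over $\Gamma^{\alpha-1}$ is a factor of $\Theta(\log\Gamma)$, and it is available only to schedulers that randomize and do not commit on arrival.
We have not determined the randomized ratio for $\beta=0$ and $\alpha=2$, where our bounds differ by a factor of $O(\sqrt{\log\Gamma})$.
Our upper and lower bounds for $\beta>0$ also differ by a factor of order $1/\kappa$, so they do not describe the transition as $\beta$ tends to zero.
Finally, Lemma~\ref{lem:witness} relies on the busy intervals of a single machine, and it would be interesting to know what remains of Theorem~\ref{thm:edf} on several processors.

\begin{thebibliography}{99}
\bibitem{Baruah} S.~Baruah, G.~Koren, D.~Mao, B.~Mishra, A.~Raghunathan, L.~Rosier, D.~Shasha, and F.~Wang. On the competitiveness of on-line real-time task scheduling. \emph{Real-Time Systems} 4, 125--144, 1992.
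\bibitem{CLL} H.-L.~Chan, T.-W.~Lam, and R.~Li. Tradeoff between energy and throughput for online deadline scheduling. In \emph{Approximation and Online Algorithms (WAOA 2010)}. Springer, 2011.
\bibitem{CKM} A.~Cord-Landwehr, P.~Kling, and F.~Mallmann-Trenn. Slow down \& sleep for profit in online deadline scheduling. arXiv:1209.2848, 2012.
\bibitem{Dertouzos} M.~L.~Dertouzos. Control robotics: The procedural control of physical processes. In \emph{Proc.\ IFIP Congress}, 1974.
\bibitem{HLLTW} X.~Han, T.-W.~Lam, L.-K.~Lee, I.~K.~K.~To, and P.~W.~H.~Wong. Deadline scheduling and power management for speed bounded processors. \emph{Theoretical Computer Science} 411, 2010.
\bibitem{ISG} S.~Irani, S.~Shukla, and R.~Gupta. Algorithms for power savings. \emph{ACM Transactions on Algorithms} 3(4), 2007.
\bibitem{KRT} M.-Y.~Kao, J.~H.~Reif, and S.~R.~Tate. Searching in an unknown environment: An optimal randomized algorithm for the cow-path problem. \emph{Information and Computation} 131(1), 1996.
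\bibitem{KP} P.~Kling and P.~Pietrzyk. Profitable scheduling on multiple speed-scalable processors. arXiv:1209.3868, 2012.
\bibitem{KS} G.~Koren and D.~Shasha. $D^{\mathrm{over}}$: An optimal on-line scheduling algorithm for overloaded uniprocessor real-time systems. \emph{SIAM Journal on Computing} 24(2), 1995.
\bibitem{KLRS} {\L}.~Kruk, J.~Lehoczky, K.~Ramanan, and S.~Shreve. Heavy traffic analysis for EDF queues with reneging. arXiv:1104.1047, 2011.
\bibitem{Thang} Nguyen Kim Thang. Lagrangian duality based algorithms in online scheduling. arXiv:1408.0965, 2014.
\bibitem{PS} K.~Pruhs and C.~Stein. How to schedule when you have to buy your energy. In \emph{Proc.\ APPROX}, 2010.
\bibitem{Woeginger} G.~J.~Woeginger. On-line scheduling of jobs with fixed start and end times. \emph{Theoretical Computer Science} 130(1), 1994.
\bibitem{YDS} F.~Yao, A.~Demers, and S.~Shenker. A scheduling model for reduced CPU energy. In \emph{Proc.\ FOCS}, 1995.
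\end{thebibliography}
\end{document}
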